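# Random Exploration Makes Greedy Bayesian Optimization Converge Doubly Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies EXPLOIT+, the noise-free Bayesian optimization algorithm that alternates between maximizing a Gaussian process posterior mean and sampling at random. Its existing analysis uses only the space-filling property of the random points. We show that on a fixed objective the algorithm is far faster than space filling explains. With a squared exponential kernel, it reaches accuracy $\varepsilon$ in $\mathcal O(\log\log(1/\varepsilon))$ evaluations for every objective in the reproducing kernel Hilbert space that has finitely many maximizers, degenerate or not. For all remaining objectives, the dimension of the set of maximizers replaces that of the search space in the rate. Randomness is essential: deterministic quasi-uniform exploration can require exponentially more evaluations. With a Matérn kernel of smoothness $\nu>2$ in dimension $d\ge2$, we prove the almost sure regret bound $\exp(-\exp(t^{1-1/d-o(1)}))$ for almost every objective and for an explicit class containing standard benchmarks. The proofs show, by analytic continuation, that distant random queries force the greedy iterates to explore locally.

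## 1 Introduction

Gaussian process surrogates are a standard tool for optimizing expensive functions. The simplest way to use one is to evaluate the objective where the surrogate is largest, refit, and repeat. This greedy rule can fail to find even a stationary point [11]. Bayesian optimization algorithms such as GP-UCB [20] therefore reward uncertainty, and their analysis bounds the regret of each query by the posterior standard deviation there.

Kim and Sanz-Alonso [14] proposed a different remedy. Their EXPLOIT+ algorithm keeps the greedy rule and adds one random query per iteration. It has no exploration weight, it nearly attains the minimax rate for Matérn kernels, and it outperformed GP-UCB and expected improvement in their optimization experiments. Their proof, however, discards the greedy queries. It gives the same bound for a method that samples at random and maximizes the surrogate once, at the end. It also suggests that a deterministic space-filling sequence would be at least as good as random sampling.

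This paper analyzes how the two kinds of query interact. A random query far from the current iterate changes the gradient of the surrogate at that iterate. The change is small, but we show that it is unlikely to be extremely small. The maximizer of the surrogate must then move, and it can move only if the posterior is uncertain at its old or new location. The greedy queries thus gather local information without being designed to. Since uncertainty in a small region is quickly exhausted, the iterates converge very fast.

### 1.1 Main Contributions

- For squared exponential kernels, Theorem 4.2 gives a regret bound for **every** objective in the reproducing kernel Hilbert space (RKHS). The simple regret is at most $\exp(-e^{cT})$ if there are finitely many maximizers, and at most $\exp(-cT^{1/d_*})$ if they form a set of dimension $d_*\ge1$.
- Theorem 4.6 shows that this fails for **every** deterministic quasi-uniform exploration sequence in dimension $d\ge2$, even for objectives with a unique nondegenerate maximizer.
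- For Matérn kernels with $\nu>2$, Theorem 5.3 replaces the polynomial rate of [14] by $\exp(-\exp(ct^{1-1/d}/\log^{2d}t))$. It covers sample paths of the prior, arbitrarily small random perturbations of any RKHS function, and the Rastrigin and Levy benchmarks.
- Two ingredients may be of separate interest. Proposition 5.1 bounds the number of large steps of any greedy interpolation method. Proposition 5.2 bounds distant Matérn posterior covariances from below, however tightly the design clusters.

### 1.2 Outline

Section 2 sets up the problem and Section 3 discusses earlier results. Sections 4 and 5 treat squared exponential and Matérn kernels, respectively. Section 6 concludes, and Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Problem Statement

We maximize a function $f$ over a closed cube $\mathcal X\subset\mathbb R^d$ using exact evaluations, and write $f^*=\max_{\mathcal X}f$. Let $H$ be the RKHS on $\mathbb R^d$ of a fixed kernel $k$, with norm $\|\cdot\|$. Functions in $\mathcal H_k(\mathcal X)$ are identified with their minimum-norm extensions unless stated otherwise.

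Positive constants $c,C$ may change from line to line. They may depend on $k$, $\mathcal X$, the exploration distribution and a fixed objective, but not on the design.

### 2.2 Gaussian Processes and the EXPLOIT+ Algorithm

For a finite design $X$, let $\mu_X$ and $k_X$ be the posterior mean and covariance under the prior $\mathcal{GP}(0,k)$, and let $\sigma_X^2(y)=k_X(y,y)$. If $f\in H$, then $\mu_X$ is the orthogonal projection of $f$ onto the span of $\{k(z,\cdot):z\in X\}$.

Given $x\in X$ and a coordinate $i$, define
$$\phi(y)=\partial_{x^i}k_X(x,y),\qquad s=\|\phi\|.$$
Thus $s$ is the posterior standard deviation of the $i$-th derivative at $x$. Every $g\in H$ that vanishes on $X$ satisfies
$$|g(y)|\le\|g\|\,\sigma_X(y),\qquad|\partial_ig(x)|\le\|g\|\,s,\tag{2.1}$$
and each bound is attained. We refer to [12] for background.

The effect of one more query $y$ on the derivative at $x$ is described by
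$$F(y)=\sigma_X^2(y)\,\partial_i\mu_X(x)+\phi(y)\bigl(f(y)-\mu_X(y)\bigr).$$
The posterior update formula and the bound $\sigma_X\le1$, valid for our kernels, give
$$F(y)=\sigma_X^2(y)\,\partial_i\mu_{X\cup\{y\}}(x),\qquad|\partial_i\mu_{X\cup\{y\}}(x)|\ge|F(y)|.\tag{2.2}$$

**Algorithm 2.1 (EXPLOIT+ [14]).** The inputs are a kernel $k$, a finite design $X_0\subset\mathcal X$, and a distribution $P$ with strictly positive density on $\mathcal X$. For $t=1,2,\dots$:

1. **Exploitation:** choose $x_t\in\arg\max_{\mathcal X}\mu_{t-1}$.
2. **Exploration:** draw $\tilde x_t\sim P$ independently.
3. Evaluate $f$ at both points and set $X_t=X_{t-1}\cup\{x_t,\tilde x_t\}$.

Here $\mu_t=\mu_{X_t}$ and $\sigma_t=\sigma_{X_t}$. Ties are broken by a fixed measurable function of the data.

### 2.3 Performance Metric

We use the instantaneous regret, the simple regret, and the total number of inaccurate iterates:
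$$r_t=f^*-f(x_t),\qquad S_T=\min_{t\le T}r_t,\qquad N(\varepsilon)=\#\{t\ge1:r_t>\varepsilon\}.$$
Note that $S_T>\varepsilon$ implies $N(\varepsilon)\ge T$.

### 2.4 Choice of Kernel

For the *squared exponential kernel* $k(x,y)=\exp(-|x-y|^2/2\ell^2)$, every $g\in H$ extends to an entire function with
$$|g(y)|\le\|g\|\exp(|\operatorname{Im}y|^2/\ell^2),\qquad y\in\mathbb C^d.\tag{2.3}$$

For the *Matérn kernel* with smoothness $\nu$, we rescale coordinates so that $k(x,y)=\kappa(|x-y|^2)$, where $\kappa(q)\propto q^{\nu/2}K_\nu(\sqrt q)$ and $\kappa(0)=1$. Its Fourier transform is proportional to $(1+|\xi|^2)^{-m}$ with $m=\nu+d/2$, so $H$ is the Sobolev space of order $m$. If $\nu>2$, then $H$ embeds in $C^{2,\gamma}$ for $0<\gamma<\min\{1,\nu-2\}$.

## 3 Related Work

### 3.1 Existing Regret Bounds: Worst Case

For EXPLOIT+, [14] proves that the expected regret is $\mathcal O(t^{-\nu/d+\epsilon})$ for Matérn kernels and $\mathcal O(\exp(-Ct^{1/d-\epsilon}))$ for squared exponential kernels, for any $\epsilon>0$. The first rate nearly matches the minimax rate of Bull [4], who also combined random queries with expected improvement.

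Near-optimal worst-case bounds are known for random sampling with domain shrinking [18] and for GP-UCB [10, 15]. The recent work [13] extends the exploration scheme of [14] to noisy observations, treating random and quasi-uniform exploration through their fill distance. These bounds are uniform over an RKHS ball. Ours have objective-dependent constants, so they do not conflict with minimax lower bounds.

### 3.2 Existing Regret Bounds: Fixed Objectives

Near-exponential rates are available for branch and bound [6] and optimistic tree search [16] under local growth conditions. Expected improvement converges exponentially for suitable analytic functions of one variable [24]. All of these methods explore near promising points by design. So does local Bayesian optimization [23], which places queries to estimate the gradient.

At a nondegenerate maximizer, superlinear convergence is classical for successive interpolation in one dimension [3] and for Newton's method with finite differences. In several dimensions, interpolation methods need some control of the geometry of their sample points. Scheinberg and Toint [19] showed that a suitably designed trust-region method can correct this geometry itself. EXPLOIT+ has no trust region, stencil or uncertainty bonus, and we know of no earlier superlinear rate for it.

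### 3.3 Analytical Tools

Our determinant argument follows the analysis of greedy reduced bases [7]. The use of nearly orthogonal steps recalls Gay's analysis of Broyden's method [9]. Propagation of smallness from measurable sets is taken from [22, 1].

The proof of Proposition 5.2 uses Carleman weights built from holomorphic polynomials, as in [8], and unique continuation for fractional operators, an idea going back to [17]. The proposition limits the strength of the screening effect in kriging [21].

## 4 Exploitation with Implicit Exploration

Throughout this section, $k$ is a squared exponential kernel.

### 4.1 Why Does Exploitation Not Stall?

Suppose that $X_0$ contains an interior point $z$. Let $f=k(z,\cdot)+\psi$, where $\psi\in H$ vanishes on $X_0$ and $\nabla\psi(z)\ne0$. Without exploration, every iterate equals $z$, however dense $X_0$ is.

A query very close to $z$ would act as a finite difference and end the stall. Random queries rarely land that close. But $F$ in (2.2) is an entire function of the query location, with bounds that do not depend on the design. If it is not negligible near $z$, it cannot be negligible on most of $\mathcal X$. This leads to a substitute for the GP-UCB inequality $r_t\le2\|f\|\sigma_{t-1}(x_t)$.

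**Proposition 4.1.** *Let $\|f\|=1$. There are $A\ge1$ and $\bar r\in(0,1)$ such that the following holds for every $t\ge2$. On the event $0<r_t\le\bar r$, with conditional probability at least $1/2$ given $\tilde x_1,\dots,\tilde x_{t-1}$, some $\tau\in\{t,t+1\}$ satisfies*
$$\max\{r_t,r_\tau\}\le2\,\sigma_{\tau-2}(x_\tau)^{1/A}.\tag{4.1}$$

### 4.2 Regret Bounds

The set $Z=\arg\max_{\mathcal X}f$ is compact and semianalytic. Let $d_*$ be its dimension, so that $d_*=0$ exactly when $Z$ is finite. A nonzero $f\in H$ is analytic and nonconstant, so $d_*\le d-1$. Define
$$\Lambda(\varepsilon)=\begin{cases}\log\log(1/\varepsilon),&d_*=0,\\ \log^{d_*}(1/\varepsilon),&d_*\ge1.\end{cases}$$

**Theorem 4.2.** *For every nonzero $f\in\mathcal H_k(\mathcal X)$ there are $c,C>0$ such that EXPLOIT+ satisfies*
$$\mathbb P\bigl(N(\varepsilon)>C\Lambda(\varepsilon)+u\bigr)\le Ce^{-cu}\qquad\text{for all }0<\varepsilon\le e^{-e},\ u\ge0.$$
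*In particular, with probability at least $1-Ce^{-cT}$, and hence almost surely for all large $T$,*
$$S_T\le\begin{cases}\exp(-e^{cT}),&d_*=0,\\ \exp(-cT^{1/d_*}),&d_*\ge1.\end{cases}$$

**Remark 4.3.** The assumptions are exactly those of [14]. Maximizers may be multiple, lie on the boundary, or have a singular Hessian. In the last case, Newton's method generally converges only linearly.

**Remark 4.4.** Taking expectations gives $\mathbb E[S_T]\le C\exp(-cT^{1/\max\{1,d_*\}})$. This improves the exponent of [14] for every fixed objective.

**Remark 4.5.** The theorem also holds for the $\epsilon$-greedy rule [5], in which each query is random with a fixed probability $p\in(0,1)$ and $t$ indexes the greedy queries. With probability $p$, at least one random query separates $x_t$ from $x_{t+1}$. Conditioning on all but the last of these gives Proposition 4.1 with $p/2$ in place of $1/2$. Only constants change in the rest of the proof.

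### 4.3 Can Random Sampling Be Replaced by Quasi-Uniform Sampling?

Quasi-uniform exploration slightly improves the worst-case bound [14]. For a fixed objective, it can be much worse.

**Theorem 4.6.** *Let $d\ge2$. Run Algorithm 2.1 with any deterministic sequence $(\tilde x_t)$ that is dense in $\mathcal X$ and satisfies $|\tilde x_i-\tilde x_j|\ge c_0/T$ for all $i<j\le T$, where $c_0>0$. There are $C>0$ and $f\in\mathcal H_k(\mathcal X)$, with a unique maximizer that is interior and has negative definite Hessian, such that*
$$S_T\ge\exp(-CT\log T)\qquad\text{for infinitely many }T.$$

**Remark 4.7.** Every quasi-uniform sequence satisfies these hypotheses. Along a sequence of accuracies tending to zero, it needs at least $c\log(1/\varepsilon)/\log\log(1/\varepsilon)$ iterations. On the same objective, random exploration needs $\mathcal O(\log\log(1/\varepsilon))$ in expectation.

## 5 Implicit Exploration with Matérn Kernels

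Now let $k$ be a Matérn kernel with $\nu>2$, let $d\ge2$, and write $\mathcal X=[0,b]^d$. Two difficulties arise. Finite smoothness limits how quickly local uncertainty is exhausted, and $F$ is singular at every design point. The next two propositions address these in turn.

We say that $f\in C^2(\mathcal X)$ has a *regular maximizer* if its maximizer $x^*$ is unique and the following holds. Let $\Gamma$ be the face of $\mathcal X$ containing $x^*$ in its relative interior, possibly $\mathcal X$ itself. Then $f|_\Gamma$ has negative definite Hessian at $x^*$, and $\partial_if(x^*)\ne0$ for each coordinate $i$ that is constant on $\Gamma$.

Write $u_t=|x_{t+1}-x_t|$ for the step length.

**Proposition 5.1.** *Let $(\mu_t)$ be any sequence that is bounded in $C^{2,\gamma}(\mathcal X)$ and converges in $C^2$ to a function $f$ with a regular maximizer. Suppose that $x_{t+1}\in\arg\max_{\mathcal X}\mu_t$ and that $\mu_t(x_j)=f(x_j)$ for $j\le t$. There are $t_0$, $\rho_0\in(0,1/e)$ and $C=C(d,\gamma)$ such that, whenever $t\ge t_0$, $0<\rho\le\rho_0$ and $\sup_{\tau\ge t}u_\tau\le\rho$,*
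$$\#\{\tau\ge t:u_\tau\ge\rho^K\}\le(C\log K)^{2d}\qquad\text{for all }K\ge2.$$

Since the dependence on $K$ is logarithmic, even a very weak lower bound on step lengths is useful. We obtain one from random queries near the boundary of $\mathcal X$. A *boundary cell* is a closed axis-parallel cube $D\subset\mathcal X$ with a face in $\{x^1=0\}$. We write $D'$ for the concentric cube of half the side length.

Let $\mathcal E$ be the class of entire functions with $|f(y)|\le Ce^{C|y|}$ on $\mathbb C^d$ that, on $\mathbb R^d$, are real, grow at most polynomially, and do not tend to zero at infinity.

**Proposition 5.2.** *There is $C_*$ with the following property. Let $X\subset\mathcal X$ have at most $n$ points, where $n\ge2$. Let $x\in X$, and suppose that $s>e^{-L}$ with $L\ge3$. If $D$ is a boundary cell of side at least $1/n$ that is disjoint from $X$, then*
$$\operatorname{vol}\Bigl\{y\in D':|\phi(y)|\le\exp\bigl(-(n\log L)^{C_*}L\bigr)\Bigr\}<\frac{\operatorname{vol}(D')}{2d}.$$
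*If $f\in\mathcal E$, the same holds with $F$ in place of $\phi$, with $C_*$ depending on $f$.*

**Theorem 5.3.** *Let $\nu>2$ and $d\ge2$, and let the density of $P$ be bounded above and away from zero. Assume one of the following, where $\eta>0$ is arbitrary and Gaussian processes are independent of the exploration points.*

*(a) $f=f_0+\eta W$, where $f_0\in\mathcal H_k(\mathcal X)$ is arbitrary and $W$ is a centered Matérn process of smoothness $\nu'>\nu+d/2$.*

*(b) $f\sim\mathcal{GP}(0,\eta^2k)$.*

*(c) $f\in\mathcal E$ has a regular maximizer on $\mathcal X$.*

*Then there is a deterministic $c>0$ such that, almost surely, $f$ has a unique maximizer $x^*$ and EXPLOIT+ satisfies*
$$r_t+|x_t-x^*|\le\exp\left(-\exp\left(\frac{c\,t^{1-1/d}}{\log^{2d}t}\right)\right)\qquad\text{for all large }t.$$

**Remark 5.4.** In case (a), $f\in\mathcal H_k(\mathcal X)$ almost surely. This is the sense in which the rate holds for almost every objective in the RKHS. Case (c) includes the negatives of the Rastrigin and Levy functions, which [14] optimizes with $d=10$ and initial smoothness $\nu=5/2$.

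**Remark 5.5.** Accuracy $\varepsilon$ is reached after at most $(\log\log(1/\varepsilon))^{d/(d-1)+o(1)}$ evaluations, compared with $\varepsilon^{-d/\nu-o(1)}$ in [14]. If $f$ is an unnormalized log-posterior, then $x_{t+1}$ is a mode of the surrogate posterior proportional to $e^{\mu_t}$. The theorem therefore also bounds the error in that mode.

## 6 Conclusion

This paper has shown that random exploration does more than fill space. It keeps greedy iterates from stalling, and it turns posterior mean maximization into a method that needs only a power of $\log\log(1/\varepsilon)$ evaluations. For squared exponential kernels, deterministic quasi-uniform exploration cannot replace it.

The results assume fixed hyperparameters, exact arithmetic and exact maximization of the posterior mean, and their constants may be large in high dimension. We have not proved Theorem 5.3 for every RKHS function with a regular maximizer. We also do not know whether its exponent $1-1/d$, which comes from using only random queries near the boundary, can be raised to one.

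## A Proofs

### A.1 Auxiliary Results

**Lemma A.1 (Propagation of smallness).** *Let $U\subset\mathbb C^p$ be open and connected, let $K\subset U$ be compact, and let $v>0$. There are $C$ and $\theta\in(0,1)$ such that*
$$\sup_K|g|\le C\sup_E|g|^\theta$$
*for every holomorphic $g$ with $|g|\le1$ on $U$ and every measurable $E\subset K\cap\mathbb R^p$ of volume at least $v$.*

For a small real ball $K$, this is [22]; see [1, Theorem 4]. In general, cover $K\cap\mathbb R^p$ by finitely many such balls, select one containing a fixed share of $E$, and apply the two-constants theorem.

The constants are invariant under real translations and dilations, so the lemma can be iterated along a *chain* of $j$ real balls. By this we mean that each ball covers a fixed proportion of the next, and that $g$ is holomorphic and bounded by one on the concentric complex balls of twice the radius. A bound $\epsilon$ on the first ball then gives the bound $C\epsilon^{\theta^j}$ on the last.

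**Lemma A.2.** *Suppose that a triangular $M\times M$ matrix has entries of modulus at most $B$ and diagonal entries of modulus at least $a$. If it differs entrywise by at most $\delta$ from a matrix of rank at most $q\le M$, then $a^M\le(MB)^q(M\delta)^{M-q}$.*

*Proof.* The product of the singular values is at least $a^M$. All of them are at most $MB$, and all but the largest $q$ are at most $M\delta$. ∎

We also use three facts of real analytic geometry [2, Section 6 and Theorem 0.1].

- **(G1)** If a real analytic function $g$ vanishes at a point, then $|\nabla g|\ge c|g|$ near that point.
- **(G2)** If $f$ is analytic near $\mathcal X$ and $Z=\arg\max_{\mathcal X}f$, then $\operatorname{dist}(x,Z)\le C(f^*-f(x))^c$ on $\mathcal X$.
- **(G3)** A compact semianalytic set is the image of a compact real analytic manifold of the same dimension under a real analytic map.

### A.2 Squared Exponential Kernels

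**Proof of Proposition 4.1.**

*Step 1: a random query reveals part of the gradient.* We claim that there are $c>0$ and $A_0\ge1$ such that, for every finite $X\subset\mathcal X$, every $x\in X$ and every $i$,
$$P\bigl\{y:|\partial_i\mu_{X\cup\{y\}}(x)|\ge c|\partial_if(x)|^{A_0}\bigr\}\ge\tfrac12.\tag{A.1}$$
Put $a=|\partial_if(x)|\le C$, and assume $a>0$. If $s\le a/2$, then (2.1) applied to $f-\mu_{X\cup\{y\}}$ gives $|\partial_i\mu_{X\cup\{y\}}(x)|\ge a/2$ for every $y$.

Suppose that $s>a/2$. Let $B$ bound all second derivatives on the unit ball of $H$. Set $\delta=a/(2B)$ and $y_0=x+\delta e_i$, which need not lie in $\mathcal X$. The function $g=\phi/s$ has norm one, vanishes on $X$, and has $\partial_ig(x)=s$. Hence
$$\sigma_X(y_0)\ge g(y_0)\ge s\delta-B\delta^2/2\ge a\delta/4.$$
The function $f-\mu_{X\cup\{y_0\}}$ has norm at most one and vanishes at $x$ and $y_0$. By Rolle's theorem, its $i$-th derivative at $x$ has modulus at most $B\delta=a/2$. Thus (2.2) gives $|F(y_0)|\ge ca^5$.

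Write $\sigma_X^2=1-\sum_jg_j^2$, where $(g_j)$ is an orthonormal basis of the span of $\{k(z,\cdot):z\in X\}$. For complex $y$,
$$\sum_j|g_j(y)|^2\le2\sup\Bigl\{\Bigl|\sum_jc_jg_j(y)\Bigr|^2:c_j\in\mathbb R,\ \sum_jc_j^2=1\Bigr\}.\tag{A.2}$$
Together with (2.3), this shows that $F$ is entire and bounded on compact sets, uniformly in $X$ and $x$.

Since $P$ is absolutely continuous, there is $v>0$ such that $P(E)\ge1/2$ implies $\operatorname{vol}(E)\ge v$. On every such set, Lemma A.1 gives $\sup_E|F|\ge ca^{5/\theta}$. After decreasing $c$, the set $\{|F|<ca^{5/\theta}\}$ therefore has probability less than $1/2$. Now (A.1) follows from (2.2).

*Step 2: a feasible direction.* Let $r=r_t\in(0,\bar r]$. Move each coordinate of $x_t$ that lies within $c_1r$ of an endpoint to that endpoint. This gives a point $\bar x$ on a face whose free coordinates are the unmoved ones. For small $c_1$, we have $r/2\le f^*-f(\bar x)\le2r$.

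If $\bar r$ is small, $\bar x$ cannot be a vertex. By (G1) and compactness of the finitely many faces, the gradient of $f$ along the face has norm at least $c_2r$ at $\bar x$, with $c_2$ independent of $c_1$. Decreasing $c_1$, we obtain a coordinate $i$ such that $|\partial_if(x_t)|\ge cr$ and $x_t\pm c_1re_i\in\mathcal X$.

Apply (A.1) with $X=X_{t-1}\cup\{x_t\}$. With conditional probability at least $1/2$, we have $|\partial_i\mu_t(x_t)|\ge cr^{A_0}$. An uphill step in coordinate $i$, of length a small multiple of $r^{A_0}$, then stays in $\mathcal X$ and raises $\mu_t$ by at least $cr^{2A_0}$. With $A=2A_0+1$ and $\bar r$ small, it follows that
$$\mu_t(x_{t+1})-\mu_t(x_t)\ge2r^A.$$

*Step 3: movement implies uncertainty.* The function $h=\mu_t-\mu_{t-1}$ has norm at most one and vanishes on $X_{t-1}$. Since $x_t$ maximizes $\mu_{t-1}$, the last display gives $h(x_{t+1})-h(x_t)\ge2r^A$.

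By (2.1), either $\sigma_{t-1}(x_t)\ge r^A$ or $w:=\sigma_{t-1}(x_{t+1})\ge r^A$. In the first case, (4.1) holds with $\tau=t$. In the second,
$$r_{t+1}-r_t=\mu_t(x_t)-f(x_{t+1})\le\mu_t(x_{t+1})-f(x_{t+1})\le w\le w^{1/A},$$
so (4.1) holds with $\tau=t+1$. ∎

**Proof of Theorem 4.2.** By scaling, assume $\|f\|=1$. For $\tau\ge2$, put $w_\tau=\sigma_{\tau-2}(x_\tau)$, and call $\tau$ *informative* if $r_\tau\le2w_\tau^{1/A}$. We first bound the number of informative times deterministically.

*Step 1: one range of scales.* Consider informative times with $\delta^2<w_\tau\le\delta$, where $\delta\le\delta_0$ and $\delta_0$ is a small constant. By (G2), their iterates lie within $\delta^\alpha$ of $Z$ for a fixed $\alpha>0$.

By (G3) and compactness, $Z$ is a finite union of sets $\psi_l([-1,1]^{d_*})$, where each $\psi_l$ is holomorphic and bounded on the polydisc of radius two. If $d_*=0$, these sets are points. Represent each iterate under consideration as $\psi_l(u)+v$ with $|v|\le\delta^\alpha$, and fix an integer $J\ge5/\alpha$. Uniformly over $\|g\|\le1$,
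$$g(\psi_l(u)+v)=\sum_{|\beta|<J}\partial^\beta g(\psi_l(u))\frac{v^\beta}{\beta!}+\mathcal O(\delta^5).$$
By (2.3), each coefficient is holomorphic and uniformly bounded on the polydisc. It can therefore be replaced by a polynomial in $u$ of degree $C\log(1/\delta)$, with error $\mathcal O(\delta^5)$. On these iterates, the unit ball of $H$ is thus within $C\delta^5$ of a linear space of dimension at most $q=\lceil C\log^{d_*}(1/\delta)\rceil$.

Suppose that there are $2q$ such times $\tau_1<\dots<\tau_{2q}$ of the same parity. By (2.1), choose $h_j$ of norm one that vanishes on $X_{\tau_j-2}$ and has $h_j(x_{\tau_j})=w_{\tau_j}$. The matrix $(h_j(x_{\tau_i}))$ is triangular. Lemma A.2 gives $\delta^4\le Cq^2\delta^5$, which is false for small $\delta_0$. Hence this range contains fewer than $4q$ informative times.

*Step 2: all scales.* Since $\sigma_X(y)\le C\operatorname{dist}(y,X)$, iterates of the same parity with $w_\tau>\delta_0$ are $c\delta_0$-separated. There are boundedly many of them. Summing Step 1 over $\delta=\delta_0^{2^j}$ shows that at most $C\Lambda(\varepsilon)$ informative times have $w_\tau\ge(\varepsilon/2)^A$.

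*Step 3: probability.* For $t\ge2$, let $I_t$ indicate that $\varepsilon<r_t\le\bar r$. Let $B_t$ indicate that $I_t=1$ and (4.1) holds. If $B_t=1$, then $t$ or $t+1$ is counted in Step 2, so $\sum_tB_t\le C\Lambda(\varepsilon)$.

The variable $I_t$ is determined before $\tilde x_t$ is drawn, and $B_t$ immediately afterwards. By Proposition 4.1, $\prod_{t=2}^T(4/3)^{I_t}2^{-B_t}$ is a supermartingale. Consequently,
$$\mathbb E\bigl[(4/3)^{\sum_tI_t}\bigr]\le2^{C\Lambda(\varepsilon)}.$$

Finally, (2.1) and the greedy rule give $r_t\le2\sup_{\mathcal X}\sigma_{t-1}$. Thus $r_t\le\bar r$ once the random points have visited every cell of a fixed fine partition of $\mathcal X$. The time at which this happens has an exponential tail. Markov's inequality now gives the bound on $N(\varepsilon)$. For the bound on $S_T$, take $u=T/3$ and choose $\varepsilon$ so that $C\Lambda(\varepsilon)=T/3$. ∎

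**Proof of Theorem 4.6.** Let $z_0$ be an interior exploration point and put $f_1=k(z_0,\cdot)$. For some $\delta>0$, every function within distance $\delta$ of $f_1$ in $H$ has a unique maximizer, which lies in a fixed compact subset of the interior and has negative definite Hessian. All objectives below lie in this ball.

Call $g$ *terminal* if the run on $g$ has $\mu_t=g$ for some $t$. The function $f_1$ is terminal. The run on a terminal $g$ eventually repeats its maximizer $x$ forever, so it has finitely many distinct iterates. For all large $T$, the design $X_T$ therefore contains $x$ and at most one other point $z'$ with $|z'-x|<c_0/(2T)$.

Choose a unit vector $v$, orthogonal to $z'-x$ if $z'$ exists, and set
$$\psi(y)=k(x,y)\;v\cdot(y-x)\prod_{z\in X_T\setminus\{x,z'\}}\left(1-\frac{(y-x)\cdot(z-x)}{|z-x|^2}\right).$$
Then $\psi$ vanishes on $X_T$ and $\nabla\psi(x)=v$. Its polynomial factor, in the variable $y-x$, has degree at most $CT$ and coefficients whose moduli sum to at most $(CT)^{CT}$. Since $\|k(x,\cdot)(\cdot-x)^\beta\|=\ell^{|\beta|}\sqrt{\beta!}$, we have $\|\psi\|\le e^{CT\log T}$.

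The function $g'=g+\psi/(T\|\psi\|)$ has the same run as $g$ through time $T$. Its best observed point is $x$, where its gradient has norm $1/(T\|\psi\|)$. Its simple regret at time $T$ is therefore at least $3\varepsilon_T$, where $\varepsilon_T=e^{-C_1T\log T}$ and $C_1$ does not depend on $g$.

Continue the run on $g'$. The exploration points are dense and functions in $H$ are analytic, so the posterior means converge to $g'$ in $H$. Let $g''$ be one of them at a sufficiently late time. It has the same run as $g'$ up to that time, so it is terminal. It agrees with $g$ on $X_T$ and has simple regret at least $2\varepsilon_T$ at time $T$. Also $\|g''-g\|\le1/T$, because $g''-g$ is a projection of $g'-g$.

Iterate this construction to obtain $f_{j+1}$ from $f_j$ using a time $T_j$. Let the times increase so fast that $\sum_j1/T_j\le\delta$ and $\sum_{i>j}1/T_i\le\varepsilon_{T_j}$. The limit $f$ agrees with $f_{j+1}$ on the design at time $T_j$, so their runs agree through that time. Since $\|f-f_{j+1}\|_\infty\le\varepsilon_{T_j}$, the run on $f$ has $S_{T_j}\ge\varepsilon_{T_j}$. ∎

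### A.3 Matérn Kernels

**Proof of Proposition 5.1.** Uniform convergence gives $x_t\to x^*$. The derivatives normal to $\Gamma$ are nonzero at $x^*$, so eventually $x_t$ lies in the relative interior of $\Gamma$ and $\nabla_\Gamma\mu_{t-1}(x_t)=0$. If $\Gamma$ is a vertex, the steps are eventually zero.

Otherwise, work within $\Gamma$, using the inner product given by $-\nabla^2f(x^*)$. For small $\rho$, this change of norm only replaces $(\rho,K)$ by $(\rho^{1/2},4K)$. Given $\delta\in(0,1/2)$, to be fixed in Step 4, choose $t_0$ so that all $x_t$ with $t\ge t_0$ lie in a ball on which $\|\nabla^2\mu_t+I\|\le\delta$ for all $t\ge t_0-1$. All times below are at least $t_0$. Put $\alpha=\gamma/4$.

*Step 1: packing.* We claim that there is $M=M(d,\gamma)$ such that, for small $\rho$, no times $a_1<b_1<\dots<a_M<b_M$ have all their iterates in a ball of radius $\rho$ and satisfy $|x_{b_j}-x_{a_j}|\ge\rho^{1+\alpha}$ for all $j$.

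Suppose that such times exist. The function $h_j=\mu_{b_j-1}-\mu_{a_j-1}$ vanishes at the iterates of all earlier pairs. By optimality of $x_{a_j}$ and strong concavity,
$$h_j(x_{b_j})-h_j(x_{a_j})\ge\mu_{b_j-1}(x_{b_j})-\mu_{b_j-1}(x_{a_j})\ge\tfrac14\rho^{2+\gamma/2}.$$
Choose $z_j\in\{x_{a_j},x_{b_j}\}$ with $|h_j(z_j)|\ge\rho^{2+\gamma/2}/8$. On the ball, each $h_j$ is within $C\rho^{2+\gamma}$ of a quadratic polynomial. With $q=\binom{d+2}{2}$, Lemma A.2 gives
$$\rho^{(2+\gamma/2)M}\le C_M\,\rho^{(2+\gamma)(M-q)}.$$
Fix $M$ with $(2+\gamma)(M-q)>(2+\gamma/2)M$. The inequality then fails for small $\rho$.

*Step 2: small steps cannot travel far.* If $\rho$ is small and $u_\tau\le\rho$ for $a\le\tau<a'$, then
$$|x_\tau-x_a|\le4M\rho\qquad\text{for }a\le\tau\le a'.\tag{A.3}$$
Otherwise, for $0\le j<2M$, consider the first time from $a$ onward at which the distance from $x_a$ reaches $2j\rho$. The distance at that time is at most $(2j+1)\rho$. These times form $M$ pairs in a ball of radius $4M\rho$, each separated by at least $\rho\ge(4M\rho)^{1+\alpha}$. This contradicts Step 1.

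*Step 3: a forest of steps.* Let $\mathcal S=\{\tau\ge t:u_\tau\ge\rho^K\}$. Define the *parent* of $\tau\in\mathcal S$ as the first later time with a strictly larger step, if there is one. Parents belong to $\mathcal S$. Call times *siblings* if they have the same parent or all have no parent.

If $\tau_1<\tau_2<\cdots$ are siblings, every step from $\tau_j$ through any later sibling is at most $u_{\tau_j}$. In particular, $u_{\tau_j}$ is nonincreasing in $j$. Apply (A.3) and Step 1 to the pairs $(\tau_{j+2l},\tau_{j+2l}+1)$ with $0\le l<M$. For small $\rho_0$, this gives
$$u_{\tau_{j+2M}}\le(4Mu_{\tau_j})^{1+\alpha}\le u_{\tau_j}^{1+\alpha/2}.$$
All these lengths lie in $[\rho^K,\rho]$, so a set of siblings has at most $C(d,\gamma)\log K$ elements.

*Step 4: the depth of the forest.* Suppose that $\tau_0<\dots<\tau_{2d}$, with each time the parent of the preceding one. Let $\omega_j$ be the unit direction of the step at time $\tau_j$. Take even indices $j<l$ and write $\tau=\tau_l$. All steps from $\tau_j$ through $\tau$ are at most $u_\tau$.

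The function $h=\mu_\tau-\mu_{\tau-1}$ vanishes at $x_{\tau_j}$ and $x_{\tau_j+1}$. By Rolle's theorem, $\omega_j\cdot\nabla h$ vanishes at a point between them, which by (A.3) is within $8Mu_\tau$ of $x_\tau$. Since $\|\nabla^2h\|\le2\delta$,
$$|\omega_j\cdot\nabla h(x_\tau)|\le16M\delta u_\tau.$$
On the other hand, $\nabla h(x_\tau)=\nabla\mu_\tau(x_\tau)-\nabla\mu_\tau(x_{\tau+1})$ is within $\delta u_\tau$ of $u_\tau\omega_l$. Hence $|\omega_j\cdot\omega_l|\le(16M+1)\delta$.

Fix $\delta<1/(d(16M+1))$. The Gram matrix of the $d+1$ vectors $\omega_0,\omega_2,\dots,\omega_{2d}$ is then strictly diagonally dominant, which is impossible in dimension at most $d$. The forest thus has at most $2d$ levels, and Step 3 gives $\#\mathcal S\le\sum_{j=1}^{2d}(C\log K)^j$. ∎

**Proof of Proposition 5.2.** We show that smallness on part of $D'$ forces $s\le e^{-L}$. Fix $R_0\ge10$ such that the unit neighborhood of $\mathcal X$ lies in $\{|z|\le R_0/10\}$. When $f\in\mathcal E$, we define $F$ outside $\mathcal X$ using the entire function $f$.

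*Step 1: bounds independent of the design.* Let $\lambda$ be a linear combination of evaluations on $X$ and the derivative $\partial_i$ at $x$, with norm at most $C$ on $H$. Put $g_\lambda(y)=\lambda[k(\cdot,y)]$. The function $\phi$ has this form, with $\lambda[g]$ the $i$-th derivative at $x$ of the interpolation error of $g$. So do the kernel combinations on $X$ of bounded norm, including $\mu_X$ when $f\in\mathcal E$.

Multiplying by a cutoff shows that, for $\delta\le1$,
$$|\lambda[g]|\le C\delta^{-\lceil m\rceil}\|g\|_{C^{\lceil m\rceil}(\{z\,:\,\operatorname{dist}(z,X)<\delta/2\})}.\tag{A.4}$$
This has two consequences.

**(B1)** If $y_0$ is real and $\operatorname{dist}(y_0,X)\ge\delta$, then $g_\lambda$ extends holomorphically to $|y-y_0|<\delta/10$, with modulus at most $C\delta^{-C}e^{-|y_0|/2}$.

Indeed, $q=\sum_j(y^j-z^j)^2$ has real part at least $c\delta^2$ for $z$ as in (A.4), and $|\kappa^{(j)}(q)|\le C_j|q|^{-j}e^{-\frac34\operatorname{Re}\sqrt q}$ on the right half-plane.

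**(B2)** For each real unit vector $\omega$, the function $w\mapsto g_\lambda(e^w\omega)$ extends holomorphically to $\operatorname{Re}w>\log(R_0/2)$, with modulus at most $C(1+|w|)\exp(Ce^{\operatorname{Re}w})$.

Indeed, here $q=e^{2w}(1+\zeta)$ with $|\zeta|<1/2$, so $\log q=2w+\log(1+\zeta)$ is holomorphic. The series for $K_\nu$ gives $\kappa=\kappa_1+q^\nu\kappa_2$, or $\kappa=\kappa_1+\kappa_2\log q$ if $\nu$ is an integer. In both cases $\kappa_1$ and $\kappa_2$ are entire and bounded by $Ce^{C|q|^{1/2}}$.

Let $G$ denote $\phi$ or, if $f\in\mathcal E$, either $\phi$ or $F$. By (A.2), $G$ satisfies (B1) for $y_0$ in any fixed bounded set, and (B2) with $(1+|w|)^2$ in place of $1+|w|$.

*Step 2: from a boundary cell to the exterior.* We claim that there is $C_1$ such that, for every $L'\ge3$, the bound $|G|\le\exp(-(n\log L')^{C_1}L')$ on a fraction $1/(2d)$ of $D'$ implies
$$|G(y)|\le e^{-L'}\qquad\text{for }R_0\le|y|\le R_0L'.\tag{A.5}$$

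Denote the assumed bound by $\epsilon$, and let $D$ have side $h$ and center $y_D$. The cube $D'$ is at distance at least $h/4$ from $X$. For $\rho\ge0$, the point $y_D-\rho e_1$ is at distance at least $\max\{h/2,\rho-h/2\}$ from $X$.

Apply Lemma A.1 at scale $h$ on $D'$, and then follow this ray with balls of geometrically increasing radii. After $\mathcal O(\log n)$ balls, the chain is at unit distance from $\mathcal X$. The exterior of $\mathcal X$ is connected, so boundedly many more balls reach any point with $R_0\le|y|\le2R_0$. By (B1), on this shell,
$$|G|\le\epsilon_1:=Cn^C\epsilon^{n^{-C}}.$$

Next put $w_1=\log(R_0L')$. By (B2), $|G(e^w\omega)|\le e^{CL'}$ on the rectangle
$$\log(R_0/2)<\operatorname{Re}w<w_1+1,\qquad|\operatorname{Im}w|<w_1+1.$$
A chain of $\mathcal O(\log w_1)$ intervals, with lengths proportional to their distance from the vertical sides, joins $[\log R_0,\log(2R_0)]$ to any point of $[\log R_0,w_1]$. On the latter interval, $|G(e^w\omega)|\le e^{CL'}\epsilon_1^{w_1^{-C}}$. This proves (A.5) for large $C_1$.

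The same conclusion holds if the assumed bound is given on a fixed ball in $\{|y|>R_0\}$ instead of on part of $D'$.

*Step 3: from the exterior to the Fourier transform.* Suppose that (A.5) holds for $G=\phi$, and let $\lambda$ now be the functional with $g_\lambda=\phi$. By (B1), $|\phi|\le Ce^{-L'}$ on all of $\{|y|\ge R_0\}$. On unit balls, we have the interpolation inequality $\|\partial^\beta\phi\|_\infty\le C\|\phi\|_\infty^{1/2}\|\phi\|_{C^{2|\beta|}}^{1/2}$. Using (B1) again gives
$$|\partial^\beta\phi(y)|\le C_\beta e^{-L'/2-|y|/4}\qquad\text{for }|y|\ge R_0+1.\tag{A.6}$$
We claim that
$$|\hat\phi(\xi)|\le\bigl(C(1+|\xi|)\bigr)^ne^{-cL'/n}\qquad\text{for all }\xi\in\mathbb R^d.\tag{A.7}$$

*Case 1: $m$ is not an integer.* Write $\xi=\tau\omega$ with $|\omega|=1$, and put $p(z)=\omega\cdot z$. Let $\Phi(R)$ be the integral of $\phi$ over the hyperplane $\{\omega\cdot y=R\}$. Then $\Phi(R)=\lambda[k_1(R-p)]$, where $\hat k_1(\tau)=c(1+\tau^2)^{-m}$.

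The operator
$$\mathcal T\Phi(R)=\int_0^\infty v^{\lceil m\rceil-m-1}e^{-v}\,\bigl((1-\partial)^{\lceil m\rceil}\Phi\bigr)(R+v)\,dv$$
has Fourier multiplier $c(1-\mathrm i\tau)^m$. Thus $\mathcal Tk_1$ has transform $c(1+\mathrm i\tau)^{-m}$ and equals $cR_+^{m-1}e^{-R}$. Since $\mathcal T\Phi(R)$ uses only values to the right of $R$, (A.6) shows that
$$J(R):=\lambda\bigl[(R-p)^{m-1}e^p\bigr]$$
has modulus at most $Ce^{-L'/2}$ on $[R_0+1,R_0+3]$.

By (A.4), $J$ is holomorphic and locally uniformly bounded on $\operatorname{Re}R>R_0/2$. Lemma A.1 gives $|J|\le Ce^{-cL'}$ on the unit disc about $R_1=R_0+2$. Because $m$ is not an integer, $\bigl|\binom{m-1}{j}\bigr|\ge c(1+j)^{-m}$. With $w=1/(R_1-p)$, Cauchy's estimates yield
$$\bigl|\lambda\bigl[(R_1-p)^{m-1}e^pw^j\bigr]\bigr|\le C(1+j)^me^{-cL'},\qquad j\ge0.\tag{A.8}$$

Now $e^{-\mathrm i\tau p}=(R_1-p)^{m-1}e^pg(w)$, where
$$g(w)=w^{m-1}\exp\bigl(-(1+\mathrm i\tau)(R_1-1/w)\bigr).$$
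The variable $w$ ranges over a fixed compact subinterval of $(0,1)$. On it, Cauchy's estimates on discs of radius $c/(1+|\tau|)$ give $|g^{(j)}|/j!\le C(C(1+|\tau|))^j$.

Interpolate $g$ at the nodes $w(z)$, $z\in X$, matching also its derivative at $w(x)$. The interpolating polynomial has degree at most $n$. By Newton's formula, the moduli of its coefficients sum to at most $(C(1+|\tau|))^n$, however close the nodes are. Replacing $g$ by this polynomial does not change the value of $\lambda$. Hence (A.8) bounds $|\lambda[e^{-\mathrm i\tau p}]|$ by $(C(1+|\tau|))^ne^{-cL'}$. Since $\hat\phi(\xi)=c(1+|\xi|^2)^{-m}\lambda[e^{-\mathrm i\tau p}]$, (A.7) follows.

*Case 2: $m$ is an integer.* Choose a two-dimensional subspace containing $\xi$ and identify it with $\mathbb C$. Let $\Phi(z)$ be the integral of $\phi$ over the remaining $d-2$ coordinates, and let $Y$ be the projection of $X$.

Then $|\hat\phi(\xi)|\le C\|\Phi\|_{L^1}$, $|\Phi|\le C$, and $(1-\Delta)^m\Phi=0$ outside $Y$. By (B1), the derivatives of $\Phi$ grow at most like fixed powers of $1/\operatorname{dist}(z,Y)$. We can therefore fix an integer $j_0$, independent of $X$, such that for
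$$Q(z)=\prod_{\zeta\in Y}(z-\zeta)^{j_0},$$
the products $Q\partial^\beta\Phi$ and $\bar Q\partial^\beta\Phi$ extend to $C^1$ functions whenever $|\beta|\le2m$.

Let $\partial$ and $\bar\partial$ be the Wirtinger derivatives, and put $\|V\|_*^2=\int|V|^2e^{|z|^2}$. Every compactly supported $C^1$ function satisfies
$$\|V\|_*\le\|\bar\partial V\|_*,\qquad\|V\|_*\le\|\partial V\|_*.$$
The first inequality follows by applying the identity $\mathcal D^*\mathcal D-\mathcal D\mathcal D^*=I$, where $\mathcal D=\bar\partial-z/2$, to $e^{|z|^2/2}V$. The second follows by conjugation.

Let $\chi$ be a smooth cutoff equal to one on $|z|\le R_0+2$ and supported in $|z|<R_0+3$. For $U=(1-\Delta)^j(\chi\Phi)$, with $j<m$ and derivatives taken outside $Y$,
$$\|QU\|_*=\|\bar QU\|_*\le\|\bar Q\,\partial U\|_*=\|Q\,\partial U\|_*\le\tfrac14\|Q\Delta U\|_*.$$
It follows that $\|QU\|_*\le\|Q(1-\Delta)U\|_*$. Iterating and using (A.6) on the annulus where $\chi$ varies gives
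$$\|Q\chi\Phi\|_*\le\|Q(1-\Delta)^m(\chi\Phi)\|_*\le C^ne^{-L'/2}.$$
For $\delta\le1$, we have $|Q|\ge\delta^{j_0n}$ outside the $\delta$-neighborhood of $Y$. Therefore
$$\|\Phi\|_{L^1}\le Cn\delta^2+C^n\delta^{-j_0n}e^{-L'/2}.$$
Taking $\delta=e^{-L'/(4j_0n)}$ proves (A.7).

*Step 4: conclusion for $\phi$.* We have $s^2=\partial_i\phi(x)$. Split the Fourier inversion integral at $|\xi|=\rho\ge1$. Use (A.7) for low frequencies, and Cauchy–Schwarz with $\|\phi\|\le C$ for high frequencies:
$$s^2\le(C\rho)^{n+d+1}e^{-cL'/n}+C\rho^{1-\nu}.$$
Choose $\rho=Ce^{2L}$ and then $L'=L_1:=C_2n^2L$, with both constants large. The right side is at most $e^{-2L}$. Thus (A.5) for $\phi$ with $L'=L_1$ contradicts $s>e^{-L}$. Since $(n\log L_1)^{C_1}L_1\le(n\log L)^{C_*}L$ for large $C_*$, Step 2 proves the first assertion.

*Step 5: conclusion for $F$.* Let $f\in\mathcal E$, and suppose that (A.5) holds for $F$ with $L'=L_2$. By (B1) and polynomial growth of $f$,
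$$F(y)=\partial_i\mu_X(x)+\mathcal O(e^{-|y|/4})\qquad\text{for }|y|\ge R_0.$$
Taking $|y|=R_0L_2$ gives $|\partial_i\mu_X(x)|\le Ce^{-L_2}$.

The functions $\mu_X$ decay at infinity uniformly in $X$, whereas $f$ does not tend to zero. Hence $|f-\mu_X|\ge c$ on a fixed ball in $\{|y|>R_0\}$. For large $L_2$, the definition of $F$ gives $|\phi|\le Ce^{-L_2}$ on this ball.

Take $L_2=(n\log L_1)^{C_3}L_1$ with $C_3$ large. The last sentence of Step 2 then gives (A.5) for $\phi$ with $L'=L_1$, contradicting Step 4. Finally, $(n\log L_2)^{C_1}L_2\le(n\log L)^{C_*}L$ after increasing $C_*$. ∎

**Proof of Theorem 5.3.** Let $\mathcal F_t$ be generated by the queries and observations through iteration $t$. Let $\mathcal F_t^-$ be generated by those made before $\tilde x_t$ is drawn. In cases (a) and (b), the usual Gaussian conditioning formulas apply, since each query depends only on earlier data and independent randomness.

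Write $\phi_{t,i}$, $F_{t,i}$ and $s_{t,i}$ for the quantities in Section 2.2 with $X=X_t^-:=X_{t-1}\cup\{x_t\}$ and $x=x_t$.

*Step 1: the maximizer is regular.* Only cases (a) and (b) need proof. For any $g\in C^2(\mathcal X)$, the function $g(x)+v\cdot x$ has a regular maximizer for almost every $v\in\mathbb R^d$. Uniqueness holds wherever the convex function $v\mapsto\max_x(g(x)+v\cdot x)$ is differentiable. By Sard's theorem, the critical points on each face are nondegenerate for almost every tangential component of $v$. They are then countable, so their normal derivatives are nonzero for almost every normal component.

By Fubini's theorem, there is a fixed $v$ such that $f(x)+v\cdot x$ almost surely has a regular maximizer. Linear functions belong to the Cameron–Martin space of a Matérn process on $\mathcal X$. The laws of $f$ and $f+v\cdot x$ are therefore equivalent, which proves the claim.

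*Step 2: the surrogates are stable.* In cases (a) and (c), $\|\mu_t\|\le\|f\|_{\mathcal H_k(\mathcal X)}<\infty$ almost surely. In case (b), $\mu_t=\mathbb E[f\mid\mathcal F_t]$, and $\|f\|_{C^{2,\gamma}}$ is integrable by the Kolmogorov and Fernique theorems. Hence $\|\mu_t\|_{C^{2,\gamma}}$ is dominated by a convergent martingale.

In every case, $(\mu_t)$ is almost surely bounded in $C^{2,\gamma}(\mathcal X)$. Since the designs become dense, the Arzelà–Ascoli theorem gives $\mu_t\to f$ in $C^2$. Thus Proposition 5.1 applies.

Moreover, almost surely, for all large $t$ and all $i$,
$$\sup_{\tau\ge t}|\partial_i(\mu_\tau-\mu_t)(x_t)|\le t\,s_{t,i}.\tag{A.9}$$
In cases (a) and (c), this follows from (2.1). In case (b), the expression inside the modulus is a martingale in $\tau$ whose variance given $\mathcal F_t$ is at most $\eta^2s_{t,i}^2$. The maximal inequality bounds the failure probability by $\eta^2/t^2$, and the Borel–Cantelli lemma applies.

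*Step 3: many random queries move the maximizer.* Put $n_t=|X_0|+2t$ and $h_t=b/\lceil\beta t^{1/d}\rceil$, where $\beta\ge1$ is a constant. For large $t$, we have $h_t\ge1/n_t$. Divide the layer $\{0\le x^1\le h_t\}$ into boundary cells of side $h_t$. There are at least $\beta^{d-1}t^{1-1/d}$ cells.

By Chernoff's bound and the Borel–Cantelli lemma, the layer eventually contains at most $Ct^{1-1/d}$ of the first $t$ random points, with $C$ independent of $\beta$. For large $\beta$, these meet at most a quarter of the cells. Since $x_t\to x^*$, the iterates and $X_0$ meet a vanishing fraction of the cells. Almost surely, therefore, at least half of the cells are disjoint from $X_t^-$ for all large $t$.

Set $L_{t,i}=3+\max\{0,\log(1/s_{t,i})\}$. For a large constant $C_4$, call $t$ *good* if
$$|\partial_i\mu_t(x_t)|\ge\exp\bigl(-(t\log L_{t,i})^{C_4}L_{t,i}\bigr)\qquad\text{for every }i.\tag{A.10}$$

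Condition on $\mathcal F_t^-$, with $t$ large and at least half of the cells disjoint from $X_t^-$. For each such cell $D$, the lower bounds of Proposition 5.2 hold simultaneously for all $i$ on at least half of $D'$. The point $\tilde x_t$ lands in the union of these sets with probability at least $ch_t$. In case (c), this makes $t$ good by (2.2).

In cases (a) and (b), condition also on such a location $\tilde x_t=y$, and put $\nu'=\nu$ in case (b). The value $f(y)$ is Gaussian with standard deviation at least $ch_t^{\nu'}$. This follows by applying (2.1), for the covariance of the process, to a bump of radius $h_t/4$ about $y$.

The variable $F_{t,i}(y)$ is affine in $f(y)$ with slope $\phi_{t,i}(y)$. For small $c$, with probability at least $1/2$,
$$|F_{t,i}(y)|\ge ch_t^{\nu'}|\phi_{t,i}(y)|\qquad\text{for every }i.$$
By (2.2), this again makes $t$ good.

Thus, almost surely, $\mathbb P(t\text{ is good}\mid\mathcal F_t^-)\ge ct^{-1/d}$ for all large $t$. Lévy's extension of the Borel–Cantelli lemma states that the number of adapted events is asymptotic to the sum of their conditional probabilities when that sum diverges. Hence, almost surely,
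$$\#\{t\le T:t\text{ is good}\}\ge cT^{1-1/d}\qquad\text{for all large }T.\tag{A.11}$$

*Step 4: counting.* Fix an outcome for which the preceding conclusions hold. If $\Gamma$ is a vertex, then $x_t=x^*$ eventually. Otherwise, let $s_t$ be the largest $s_{t,i}$ over coordinates tangent to $\Gamma$, and put
$$\rho_t=\operatorname{diam}\{x_\tau:\tau\ge t\}.$$
This sequence decreases to zero. It bounds $|x_t-x^*|$ and every step from time $t$ onward.

For large $t$, we have $|\nabla_\Gamma\mu_t(x_t)|\le Cu_t$. Strong concavity and (A.9) then give, for $\tau\ge t$,
$$|x_{\tau+1}-x_t|\le C|\nabla_\Gamma\mu_\tau(x_t)|\le C(u_t+ts_t).$$
Here $C$ may depend on the outcome. Hence there is $t_1\ge t_0$ such that, for $t\ge t_1$,
$$\rho_t\le\rho_0,\qquad|\nabla_\Gamma\mu_t(x_t)|\le tu_t,\qquad\rho_t\le t^2\max\{u_t,s_t\}.$$

Let $T$ be large. Since $r_T+|x_T-x^*|\le C\rho_T$, we may assume that $\rho_T\ge\exp(-e^T)$. Take a good time $t\in[t_1,T]$. Either $u_t\ge\rho_t/T^2$ or $s_t\ge\rho_t/T^2$. In the latter case, the coordinate attaining $s_t$ has $L_{t,i}\le T\log(1/\rho_t)$ and $\log L_{t,i}\le2T$. Using (A.10), we obtain in both cases
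$$u_t\ge\rho_t^{K},\qquad K=T^{C_5},$$
for a deterministic constant $C_5$.

Put $\varepsilon_j=\rho_0^{2^j}$, and group the good times in $[t_1,T]$ according to the interval $(\varepsilon_{j+1},\varepsilon_j]$ containing $\rho_t$. Every time in group $j$ has $u_t\ge\varepsilon_j^{2K}$, and every step from its first member onward is at most $\varepsilon_j$. By Proposition 5.1, each group has at most $(C\log T)^{2d}$ members, with $C$ deterministic.

By (A.11), some group with $j\ge cT^{1-1/d}/\log^{2d}T$ is nonempty. Therefore $\rho_T\le\varepsilon_j\le\exp(-2^j)$, and decreasing $c$ completes the proof. ∎
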